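\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mh}{\hat{m}}
\newcommand{\mc}{\check{m}}

\title{Short Proofs of the Sampling and Resampling Bounds\\ for Kernel Monte Carlo Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Keywords:} kernel mean embeddings, Kernel Herding, filtering, last-iterate bounds

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems behind the Kernel Monte Carlo Filter of Kanagawa, Nishiyama, Gretton and Fukumizu. The sampling theorem follows from a bias--variance decomposition and one use of the Cauchy--Schwarz inequality. The resampling theorem follows from the same decomposition and one telescoping sum, with no Frank--Wolfe theory, central limit theorem or delta method. The resampling theorem is obtained as stated, with coefficient one on the error of the input, whereas the original argument ends with a bound on a different distance. The new proof also needs fewer assumptions, is non-asymptotic, and gives a companion bound with no logarithmic factor.
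\end{abstract}

\section{Introduction}

Kernel Monte Carlo Filter \citep[hereafter KNGF]{KNGF} represents a distribution $P$ by an estimate $\mh_P$ of its kernel mean $m_P$. The estimate is a weighted sample, and the weights may be negative. Two operations are applied to it. \emph{Sampling} moves each point by a transition model. \emph{Resampling} replaces $\mh_P$ by an equally weighted average $\mc_P$ of $\ell$ points, which Kernel Herding selects from $N$ random candidates.

KNGF state one theorem for each operation. Their Theorem~1 bounds the error after sampling. Their Theorem~2, generalized to non-identically distributed candidates in their Theorem~3, asserts that\footnote{The statement is printed with an equality sign. It has to be read as an upper bound, because the left side is bounded while $\mh_P$ is arbitrary.}
\begin{equation}\label{eq:goal}
\|\mc_P-m_P\|^2\le\bigl(\|\mh_P-m_P\|+O_p(N^{-1/2})\bigr)^2+O\Bigl(\frac{\ln\ell}{\ell}\Bigr).
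\end{equation}
The resampling theorem is the harder of the two and is our main subject, but we prove both.

\begin{itemize}
\item For sampling, we regard the input error as a single signed measure $\nu$. The squared bias is then an integral against $\nu\otimes\nu$, which Cauchy--Schwarz bounds directly. No basis expansion is needed.

\item For resampling, we show that the herding output is almost as close as the input is to \emph{every} point $g$ in the convex hull of the candidates. The proof extends the selected sequence by copies of $g$ and compares each greedy choice with the average of what remains of the sequence. The resulting inequalities telescope.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:background} fixes notation. Section~\ref{sec:theory} states the results. The appendices contain the complete proofs, which use no result from the works discussed next.

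\section{Related work}\label{sec:related}

\paragraph{Sampling.}
KNGF expand the squared error into three terms and rewrite each in an orthonormal basis of a tensor product space. They then recombine the terms and apply Cauchy--Schwarz. \citet[Proposition~1]{Nis20} use the same three-term expansion when the transition is integrated exactly, and \citet{Sim16} make a related computation for deterministic maps. Our proof keeps the Cauchy--Schwarz step of KNGF and removes the expansions. It is a streamlining of their argument.

\paragraph{Resampling.}
KNGF regard their algorithm as a Frank--Wolfe method \citep{Bac12} and import a convergence bound from \citet{Fre16}. They construct a point of the convex hull near $m_P$ by self-normalized importance sampling, and control it through leave-one-out densities, an assumed central limit theorem and the delta method. We use the same point, but need only two variance bounds.

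The final inequality of that proof concerns $\|\mc_P-\mh_P\|$, while (\ref{eq:goal}) concerns $\|\mc_P-m_P\|$. Passing between them by the triangle inequality doubles the term $\|\mh_P-m_P\|$. Later analyses of greedy selection from a finite set likewise bound the distance to the target that the algorithm is given \citep{Tey21,Ria22,Pro23}. For an inexact target, \citet[Eq.~(6)]{Hay26} uses the triangle inequality and obtains the factor two. \citet[Appendix~E.3]{Ana26} also use it to treat herding from an estimate outside the convex hull. We know of no earlier complete proof of (\ref{eq:goal}) as stated.

\paragraph{Last iterates.}
Tracking the squared norm of the accumulated residual is the classical analysis of herding \citep{Che10}. Comparing an iterate with the remainder of the run is an idea from the last-iterate analysis of subgradient methods \citep{Zha04,Sha13}, sharpened with moving reference points by \citet{Zam23}. Those methods are dual to Frank--Wolfe methods \citep{Bac15}. Lemma~\ref{lem:herding} below adapts this idea to herding, where it reduces to the convexity of the squared norm and needs no preliminary bound on averaged iterates.

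\section{Kernel means and Kernel Herding}\label{sec:background}

\subsection{Kernel means}

Let $k$ be a measurable positive definite kernel on $\X$. Write $\H$ for its reproducing kernel Hilbert space (RKHS), $\|\cdot\|$ for the norm of $\H$, and $\phi(x):=k(\cdot,x)$. If $\rho$ is a finite signed measure with $\int\sqrt{k(x,x)}\,d|\rho|(x)<\infty$, its kernel mean $m_\rho:=\int\phi\,d\rho$ satisfies
\begin{equation}\label{eq:mean}
\langle m_\rho,h\rangle=\int h\,d\rho\quad(h\in\H),\qquad
\|m_\rho\|^2=\iint k\,d\rho\,d\rho .
\end{equation}
The first identity defines $m_\rho$, and the second is the case $h=m_\rho$. The space $\H\otimes\H$ is the RKHS on $\X\times\X$ with kernel $((x,y),(x',y'))\mapsto k(x,x')k(y,y')$.

For independent square-integrable random elements $\xi_i$ of a Hilbert space and a fixed element $v$, we have the bias--variance decomposition
\begin{equation}\label{eq:bv}
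\E\Bigl\|\sum_i\xi_i-v\Bigr\|^2=\Bigl\|\sum_i\E\xi_i-v\Bigr\|^2+\sum_i\bigl(\E\|\xi_i\|^2-\|\E\xi_i\|^2\bigr),
\end{equation}
since all cross terms involving the centered elements $\xi_i-\E\xi_i$ have mean zero.

\subsection{Kernel Herding on a finite set}

The resampling algorithm (Algorithm~4 of KNGF) receives any $\mh_P\in\H$ and candidates $Z_1,\dots,Z_N\in\X$. For $t=1,\dots,\ell$ it selects
\begin{equation}\label{eq:herding}
\bar X_t\in\mathop{\rm arg\,max}_{x\in\{Z_1,\dots,Z_N\}}\Bigl\{\mh_P(x)-\frac1t\sum_{j<t}k(x,\bar X_j)\Bigr\},
\end{equation}
with ties broken arbitrarily. Its output is $\mc_P:=\frac1\ell\sum_{t=1}^\ell\phi(\bar X_t)$. We write $\M$ for the convex hull of $\phi(Z_1),\dots,\phi(Z_N)$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Error bound for sampling}

Let $P$ be a probability distribution on $\X$, let $p(\cdot|x)$ be a transition model, and put $Q:=\int p(\cdot|x)\,dP(x)$. Fix points $X_1,\dots,X_n$ and real weights $w_1,\dots,w_n$. Draw $X_i'\sim p(\cdot|X_i)$ independently, and set
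\[
\mh_P:=\sum_{i=1}^n w_i\phi(X_i),\qquad \mh_Q:=\sum_{i=1}^n w_i\phi(X_i').
\]
We assume that $m_P$ and $m_Q$ exist in the sense above and that $\E\,k(X_i',X_i')<\infty$. These conditions are automatic for a bounded kernel.

\begin{theo}[KNGF, Theorem 1]\label{th:sampling}
Suppose that the function
\[
\theta(x,y):=\iint k(x',y')\,dp(x'|x)\,dp(y'|y)
\]
belongs to $\H\otimes\H$. Then, with $\tilde X_i'$ an independent copy of $X_i'$,
\[
\E\|\mh_Q-m_Q\|^2\le\sum_{i=1}^n w_i^2\bigl(\E\,k(X_i',X_i')-\E\,k(X_i',\tilde X_i')\bigr)+\|\theta\|_{\H\otimes\H}\,\|\mh_P-m_P\|^2 .
\]
\end{theo}

The proof, in Appendix~\ref{app:sampling}, shows that the first term is exactly the variance and that the second bounds the squared bias.

\subsection{Error bounds for resampling}

\begin{theo}\label{th:resampling}
Suppose that $k(x,x)\le C$ for all $x$. Let $Z_1,\dots,Z_N$ be independent, and let $\Lambda$ be the average of their laws. Assume that $P$ has a density $r$ with respect to $\Lambda$, with $\int r^2\,d\Lambda\le B<\infty$. Then $\Delta:=\min_{g\in\M}\|g-m_P\|$ satisfies
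\begin{equation}\label{eq:delta}
\E\Delta^2\le 4BC/N .
\end{equation}
Moreover, for every realization of the candidates, every $\mh_P\in\H$ and every $\ell\ge1$, the output of (\ref{eq:herding}) satisfies
\begin{align}
\|\mc_P-m_P\|^2&\le\bigl(\|\mh_P-m_P\|+3\Delta\bigr)^2+\frac{2C(5+\ln\ell)}{\ell},\label{eq:squared}\\
\|\mc_P-m_P\|&\le\|\mh_P-m_P\|+2\Delta+\sqrt{C/\ell}.\label{eq:nolog}
\end{align}
\end{theo}

The proof is in Appendix~\ref{app:resampling}. Since (\ref{eq:squared}) and (\ref{eq:nolog}) hold for every realization, $\mh_P$ may depend on the candidates.

\paragraph{Relation to the original statements.}
By Markov's inequality, (\ref{eq:delta}) gives $\Delta=O_p(N^{-1/2})$, so (\ref{eq:squared}) implies (\ref{eq:goal}). The hypotheses of KNGF imply ours. In their Theorem~2 the candidates are i.i.d.\ with density $q$, and $P$ has a density $p$ with $p/q$ bounded. Then $r=p/q$ and $\int r^2d\Lambda=\int r\,dP\le\sup p/q$.

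In their Theorem~3 the candidates are independent, and $q$ is the average of the $N$ leave-one-out mixture densities. That average is the density of $\Lambda$, so $B=\sup p/q$ works again. As in their proof, this bound is understood to be uniform in $N$. Their requirement that the leave-one-out densities be close to $q$ (Assumption~2) and their central limit hypothesis (in Assumption~3) are not needed.

\paragraph{Convergence rates.}
Corollaries 1 and 2 of KNGF state rates with no logarithmic factor. Substitution in (\ref{eq:goal}) would leave such a factor, but (\ref{eq:nolog}) does not.

\begin{coro}
In the setting of Theorem~\ref{th:resampling} with $B$ fixed, suppose that $\|\mh_P-m_P\|=O_p(n^{-b})$ for some $b>0$, and that $N,\ell\ge n^{2b}$. Then $\|\mc_P-m_P\|=O_p(n^{-b})$.

Suppose also that $\theta\in\H\otimes\H$. Draw $\lceil n/\ell\rceil$ points from each $p(\cdot|\bar X_t)$, all independently given the $\bar X_t$, and let $\mc_Q$ be their empirical kernel mean. Then $\|\mc_Q-m_Q\|=O_p(n^{-\min(b,1/2)})$.
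\end{coro}

The first claim follows from (\ref{eq:delta}) and (\ref{eq:nolog}). For the second, condition on the $\bar X_t$. Theorem~\ref{th:sampling} bounds the conditional mean squared error by $C/n+\|\theta\|_{\H\otimes\H}\|\mc_P-m_P\|^2$, and the conditional Markov inequality gives the rate.

\section{Conclusions and future work}

Both theorems follow from the bias--variance decomposition and one further step: Cauchy--Schwarz for sampling, and a telescoping sum for resampling. The bound (\ref{eq:nolog}) shows that resampling adds an error but does not multiply the error already present. This may help in deriving rates over many filtering steps. Such a result would also need a quantitative analysis of the correction step, which we have not considered.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:sampling}}\label{app:sampling}

\begin{proof}
Consider the input error and its image under the transition:
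\[
\nu:=\sum_i w_i\delta_{X_i}-P,\qquad
\nu':=\int p(\cdot|x)\,d\nu(x)=\sum_i w_i\,p(\cdot|X_i)-Q .
\]
Apply (\ref{eq:bv}) with $\xi_i=w_i\phi(X_i')$ and $v=m_Q$. By (\ref{eq:mean}), the variance term is the sum in the theorem. The squared bias is
\[
\|m_{\nu'}\|^2=\iint k\,d\nu'd\nu'=\int\theta\,d(\nu\otimes\nu)\le\|\theta\|_{\H\otimes\H}\,\|m_{\nu\otimes\nu}\|_{\H\otimes\H}.
\]
The second equality is Fubini's theorem, which applies because $|k(x,y)|\le\sqrt{k(x,x)k(y,y)}$. The inequality is (\ref{eq:mean}) in $\H\otimes\H$ followed by Cauchy--Schwarz. Finally, the kernel and the measure on $\X\times\X$ are both products, so (\ref{eq:mean}) gives $\|m_{\nu\otimes\nu}\|_{\H\otimes\H}=\|m_\nu\|^2=\|\mh_P-m_P\|^2$.
\end{proof}

\section{Proof of Theorem \ref{th:resampling}}\label{app:resampling}

We begin with a deterministic lemma.

\begin{lemma}\label{lem:herding}
Suppose that $k(x,x)\le C$ for all $x$. For every $\mh_P\in\H$, every $g\in\M$ and every real $s>0$,
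\begin{equation}\label{eq:lemma}
\frac{\ell}{\ell+s}\,\|\mc_P-g\|^2\le\|\mh_P-g\|^2+\frac C\ell\sum_{j=0}^{\ell-1}\frac1{s+j}.
\end{equation}
\end{lemma}

\begin{proof}
Write $f:=\mh_P$, $\phi_t:=\phi(\bar X_t)$ and $V_t:=\sum_{j\le t}(\phi_j-f)$, with $V_0=0$. The objective in (\ref{eq:herding}) equals $-\frac1t\langle\phi(x),V_{t-1}-f\rangle$, so $\phi_t$ minimizes $\langle\,\cdot\,,V_{t-1}-f\rangle$ over $\M$. Expanding the squares and using $\|\phi_t\|^2\le C$, we get
\begin{equation}\label{eq:step}
\|V_t\|^2=\|V_{t-1}-f+\phi_t\|^2\le\|V_{t-1}-f+u\|^2+C\qquad(u\in\M).
\end{equation}

Now extend the sequence $\phi_1,\dots,\phi_\ell$ by $g$, with weight $s$. Its final residual is $T:=V_\ell+s(g-f)$, and the weight remaining after step $t$ is $d_t:=\ell+s-t$. In (\ref{eq:step}), take the average from step $t$ onward:
\[
u=\frac{\phi_t+\dots+\phi_\ell+sg}{d_{t-1}}=f+\frac{T-V_{t-1}}{d_{t-1}}\in\M .
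\]
Since $d_{t-1}=d_t+1$, convexity of the squared norm gives
\[
\|V_t\|^2\le\Bigl\|\frac{d_tV_{t-1}+T}{d_{t-1}}\Bigr\|^2+C\le\frac{d_t\|V_{t-1}\|^2+\|T\|^2}{d_{t-1}}+C .
\]
Subtract $\|T\|^2$ and divide by $d_t$:
\[
\frac{\|V_t\|^2-\|T\|^2}{d_t}-\frac{\|V_{t-1}\|^2-\|T\|^2}{d_{t-1}}\le\frac C{d_t}.
\]
Sum over $t=1,\dots,\ell$. With $e:=\mc_P-f$ and $h:=g-f$, we have $V_\ell=\ell e$ and $T=\ell e+sh$, so
\[
C\sum_{j=0}^{\ell-1}\frac1{s+j}\ \ge\ \frac{\ell^2\|e\|^2}{s}-\frac{\ell\,\|\ell e+sh\|^2}{s(\ell+s)}
=\frac{\ell^2}{\ell+s}\|e-h\|^2-\ell\|h\|^2 .
\]
Dividing by $\ell$ gives (\ref{eq:lemma}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:resampling}]
\emph{Bound (\ref{eq:delta}).}
The averages
\[
\eta:=\frac1N\sum_i r(Z_i)\phi(Z_i),\qquad R:=\frac1N\sum_i r(Z_i)
\]
have means $\int r\phi\,d\Lambda=m_P$ and $\int r\,d\Lambda=1$. By (\ref{eq:bv}), $\E\|\eta-m_P\|^2\le BC/N$ and $\E(R-1)^2\le B/N$. We can write $\eta=Rg$ with $g\in\M$, where any $g$ will do if $R=0$. Then $g-m_P=(\eta-m_P)+(1-R)g$ and $\|g\|^2\le C$. Hence $\E\Delta^2\le2BC/N+2BC/N$.

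For the other two bounds, let $g\in\M$ be the point nearest to $m_P$, and put $a:=\|\mh_P-g\|$. The triangle inequality gives
\[
a\le\|\mh_P-m_P\|+\Delta,\qquad \|\mc_P-m_P\|\le\|\mc_P-g\|+\Delta .
\]

\emph{Bound (\ref{eq:squared}).}
Take $s=1$ in (\ref{eq:lemma}), and add the trivial inequality $\|\mc_P-g\|^2/(\ell+1)\le4C/\ell$. This gives $\|\mc_P-g\|^2\le a^2+\tau$, where $\tau:=C(5+\ln\ell)/\ell$. Using $2\Delta\sqrt\tau\le\Delta^2+\tau$, we obtain
\[
\|\mc_P-m_P\|^2\le a^2+\tau+2\Delta(a+\sqrt\tau)+\Delta^2\le(a+2\Delta)^2+2\tau ,
\]
which implies (\ref{eq:squared}).

\emph{Bound (\ref{eq:nolog}).}
The sum in (\ref{eq:lemma}) is at most $\ell/s$. Therefore
\[
\|\mc_P-g\|^2\le\inf_{s>0}\Bigl(1+\frac s\ell\Bigr)\Bigl(a^2+\frac Cs\Bigr)=\bigl(a+\sqrt{C/\ell}\bigr)^2,
\]
which implies (\ref{eq:nolog}).
\end{proof}

\paragraph{Distance to the input.}
The inequality that KNGF take from Frank--Wolfe theory was not needed above, but it also follows from (\ref{eq:step}). Take a fixed $u=g\in\M$, and let $h=g-\mh_P$. Then $\|V_1\|^2\le\|h\|^2+C$, and for $t\ge2$ convexity gives $\|V_t\|^2/t\le\|V_{t-1}\|^2/(t-1)+\|h\|^2+C/t$. Summing yields
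\[
\|\mc_P-\mh_P\|^2\le\|g-\mh_P\|^2+\frac{C(1+\ln\ell)}{\ell}.
\]
This is the herding analogue of Theorem~1 of \citet{Ria22}. Together with (\ref{eq:delta}), it shows that (\ref{eq:goal}) also holds with $\|\mc_P-\mh_P\|^2$ on the left.

\end{document}
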